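\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Tot}{\operatorname{Tot}}
\newcommand{\LP}{\operatorname{LP}}
\newcommand{\rd}[1]{\lfloor #1\rfloor_{\Gamma}}

\title{Comparator Network Rewriting: Exponential Lower Bounds\\
and a Universal Extension for Approximate Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimization rewriting in answer set programming attaches auxiliary atoms to an objective function so that a branch-and-bound solver can learn stronger nogoods. We ask whether a rewriting that depends only on the objective can serve all programs, and measure the size of the resolution proof that the solver must construct.

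For comparator networks, the answer is negative. Take any network on $n$ inputs, of any size and depth, with unit weights redistributed over its wires in any way. On a random program of disjoint covering constraints with 24 atoms each, establishing any fixed fraction of the optimum almost surely requires size $2^{\Omega(n)}$. With constraints of logarithmic size, an exponential bound survives the addition of all conjunctions of $o(\log n/\log\log n)$ wires.

Conjunctions of length $O(\log^2 n)$ change the answer. From an objective with arbitrary nonnegative weights and a fixed $\varepsilon>0$, we construct one rewriting of quasi-polynomial size. For every program and every family of its cores, a $1-\varepsilon$ fraction of the linear programming bound then has a quasi-polynomial proof from those cores. Some loss is unavoidable for rewritings made of conjunctions over a fixed number of networks.
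\end{abstract}

\noindent\textbf{Keywords:} answer set programming, comparator network, optimization rewriting, proof complexity, linear programming

\section{Introduction}

Answer set programming (ASP) solvers commonly optimize by branch and bound. Having found an answer set, the solver requires a cheaper one, and it stops when it has proved that none exists. This last proof often rests on counting, which conflict-driven nogood learning handles poorly. \emph{Optimization rewriting} (Bomanson et al.\ 2016) addresses the problem in preprocessing, by defining new atoms and restating the objective in terms of them.

Bomanson and Janhunen (2020) base such a rewriting on a \emph{comparator network}, over whose wires they redistribute the weights. They analyze \emph{binomial programs}, which select at least $k$ of $n$ atoms and minimize the number selected. There, a sorting network reduces the number of nogoods supplied by the optimization propagator from $\binom nk$ to at most $n-k+1$. The remaining conflicts are not counted, and they still grow quickly in the reported experiments. The choice of network is left as a parameter.

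The attraction of this method is that it need not inspect the program. In this paper, we ask how much can be guaranteed on those terms. Is there a network, or some other rewriting of the objective alone, that makes simple counting arguments available for every program? We count all resolution steps and obtain four answers.

\begin{enumerate}
\item \emph{No comparator network suffices.} Partition the $n$ objective atoms at random into groups of 24 and require a true atom in each group. For every network, proving any fixed fraction of the optimum almost surely takes $2^{\Omega(n)}$ steps (Theorem~\ref{thm:plain}). The same bound holds for proving optimality in the binomial program with $k=\lfloor n/2\rfloor$, if its constraint is encoded by any sorting network with randomly ordered inputs (Theorem~\ref{thm:binomial}).

\item \emph{Short conjunctions do not repair this.} For groups of logarithmic size, a lower bound of $e^{\sqrt n}$ remains after adding an atom for every conjunction of $o(\log n/\log\log n)$ wire literals (Theorem~\ref{thm:short}).

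\item \emph{Polylogarithmic conjunctions do, approximately.} For fixed $\varepsilon$, conjunctions of $O(\log^2 n)$ literals of a counter yield one quasi-polynomial rewriting that works for every program. From any family of cores, it allows a quasi-polynomial proof of $1-\varepsilon$ times their linear programming (LP) bound (Theorem~\ref{thm:universal}). The weights can be arbitrary. For unit weights, the counter is a sorting network.

\item \emph{Exact bounds stay hard.} With any fixed number of networks and conjunctions of any length, proving optimality almost surely takes $2^{n^{\Omega(1)}}$ steps for groups of a suitable polynomial size (Theorem~\ref{thm:exact}).
\end{enumerate}

The lower bounds concern unit weights, networks that receive each atom once, and rewritten objectives whose weights lie on wires. They place no restriction on network size, on depth, or on the heuristics of the solver. The upper bound asserts that a short proof exists, and not that a particular heuristic finds it.

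Both directions come from a connection with the pigeonhole principle. We show that every comparator network has a family of inputs on which it behaves like a row of independent holes. Conversely, a counter assigns holes to the true atoms, and the known short proof of the weak pigeonhole principle can be carried out with conjunctions chosen before the program is known.

Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:split} proves the structural property of networks. Section~\ref{sec:lower} derives the lower bounds, and Section~\ref{sec:upper} presents the universal rewriting. Related work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Optimization Programs and Resolution}

An \emph{optimization program} consists of a ground program $P$ and an objective $e=\sum_{i=1}^n w_ix_i$ with nonnegative integer weights, to be minimized over the answer sets of $P$. A \emph{core} is a nonempty set of objective atoms, at least one of which is true in every answer set. We write nogoods as clauses and identify a core with its disjunction.

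A \emph{derivation} uses resolution and weakening. Its \emph{size} is its number of clauses, and it is a \emph{refutation} if it ends in the empty clause. Weakening can be removed from a refutation without increasing its size. Over $m$ atoms, a clause whose negation leads to a conflict by unit propagation has a derivation of size $O(m)$.

A conflict-driven solver (Gebser et al.\ 2012) that proves unsatisfiability with $c$ conflicts yields a refutation of size $O(cm)$ from its program and propagator clauses (Beame et al.\ 2004). Conversely, clause learning with suitable decisions and restarts simulates resolution polynomially (Pipatsrisawat and Darwiche 2011).

Our lower bounds use the objective $x_1+\dots+x_n$ and the following programs. Both contain a choice rule over all the $x_i$.

\begin{definition}
For $n=Kb$, the \emph{random partition program} divides the atoms uniformly at random into $K$ groups of size $b$ and requires a true atom in each group. Its optimum is $K$.

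For a sorting network $N'$, the \emph{shuffled binomial program} feeds the atoms to $N'$ in uniformly random order and requires the $\lfloor n/2\rfloor$-th largest output to be true. Its optimum is $\lfloor n/2\rfloor$.
\end{definition}

\subsection{Comparator Networks and Their Conjunctions}

A \emph{comparator network} $N$ on $n$ inputs is a finite sequence of comparators. Each replaces the values on two wires by their minimum and maximum. The \emph{wire atoms} are the inputs and the comparator outputs. A comparator with inputs $u,v$ and outputs $y,z$ is expressed by the rules
\[
y\leftarrow u,v.\qquad z\leftarrow u.\qquad z\leftarrow v.
\]
Weight propagation replaces $e$ by a weighted sum of wire atoms that equals $e$ on every input.

A \emph{term} is a set of literals. The rewriting of \emph{degree} $t$ also has the rule $p_\tau\leftarrow\tau$ for every term $\tau$ of at most $t$ wire literals. The completion of this rule consists of the \emph{defining clauses}
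\[
\neg p_\tau\vee l\quad(l\in\tau),\qquad\qquad p_\tau\vee\bigvee_{l\in\tau}\neg l .
\]
Degree one adds only new names for literals and constants, so it amounts to the plain network.

\begin{definition}\label{def:size}
The number $S_t(P,N,\beta)$ is the least size of a refutation from
\begin{enumerate}
\item all clauses over the atoms of $P$ that hold in every answer set of $P$,
\item all clauses over the wire atoms of $N$ that hold on every input with $e\le\beta$, and
\item the defining clauses for terms of at most $t$ wire literals of $N$.
\end{enumerate}
\end{definition}

The first two items are deliberately generous. They include the completion of the program and of the network, as well as every explanation that the optimization propagator can give under any weight propagation. The body atoms used by solvers are, for our two programs, constants or names for existing literals. Thus $S_t(P,N,\beta)$ bounds from below the work needed to prove $e>\beta$. It is nondecreasing in $\beta$.

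The definition also covers sequential counters (Sinz 2005) and totalizers (Bailleux and Boufkhad 2003). Their atoms can be interpreted as wires of insertion sort and merge sort networks, respectively.

\begin{example}
Suppose that the groups of a partition program are consecutive intervals. An insertion sort network has a wire stating that at least $j$ of the first $jb$ atoms are true. These statements can be derived for $j=1,\dots,K$ in turn, which gives a polynomial proof of optimality. Every partition program is therefore easy with a network chosen for it.
\end{example}

\section{Splitting Comparator Networks into Blocks}\label{sec:split}

In this section, we find inputs on which an arbitrary network does very little. The starting point is that a comparator whose inputs cannot both be true outputs zero and a disjunction.

\begin{definition}
Let $Z,H_1,\dots,H_m$ be disjoint sets of inputs, with the \emph{blocks} $H_j$ nonempty. An input vector \emph{conforms} if its true atoms are those of $Z$ and exactly one atom from each block. The blocks \emph{split} $N$ relative to $Z$ if, on conforming vectors, every wire atom equals a constant or the disjunction of a subset of one block.
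\end{definition}

We take $Z=\emptyset$ unless stated otherwise. Replacing blocks by nonempty subsets preserves splitting.

\begin{lemma}\label{lem:split}
Let $N$ be any network, $Z$ a set of inputs, $U$ its complement, and $2\le B\le|U|$. Then $U$ has a partition into blocks of sizes in $[B,3B)$ that split $N$ relative to $Z$.
\end{lemma}

\begin{proof}
Scan the comparators in order, labeling each wire by $0$, $1$, or a set of inputs. Initially, wires in $Z$ have label $1$ and each $x\in U$ has label $\{x\}$. An input is \emph{open} while it occurs in a current label.

A comparator that receives a constant passes both labels on, with a $0$ going to the minimum and a $1$ to the maximum. A comparator that receives sets $A$ and $A'$ labels its minimum by $0$ and its maximum by $A\cup A'$. If $|A\cup A'|\ge B$ and at least $3B$ inputs are open, we declare $A\cup A'$ a block and replace that label by $1$. If at least $3B$ inputs are open at the end of $N$, we continue with imaginary comparators between set labels until fewer are. The remaining open inputs form the last block.

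While at least $3B$ inputs are open, each set label has fewer than $B$ elements before a merge. A declared block therefore has size in $[B,2B)$ and leaves more than $B$ inputs open. This proves the size bounds.

Sets that are merged are disjoint and end up in the same block. On a conforming vector, at most one atom of $A\cup A'$ is true, and exactly one is true if this set is a block. By induction, each label gives the value of its wire, with a set standing for its disjunction.
\end{proof}

The next variant refines given blocks, so it can be applied to several networks in succession.

\begin{lemma}\label{lem:refine}
Let $B\ge2$, and let $H_1,\dots,H_k$ be disjoint sets of at least $2kB$ inputs each. For every network $N$, there are subsets $H'_j\subseteq H_j$ of size $B$ that split $N$. At most $2n$ different disjunctions occur on its wires.
\end{lemma}

\begin{proof}
Give the atoms of $H_j$ color $j$, and label all other inputs by $0$. Merge labels as before, regardless of color. When a label acquires at least $B$ atoms of some color $j$, choose $B$ of them as $H'_j$ and replace the label by $1$. Discard its other atoms, and erase color $j$ from all labels. An emptied label becomes $0$.

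Each such step discards fewer than $2B$ atoms of any other color. An unfinished color thus retains at least $2B$ open atoms, and imaginary comparators can finish all colors.

Discarded and erased atoms are false on conforming vectors. The remaining atoms of any label lie in a single $H'_j$, so the labels are correct as before. There are $n$ initial labels and fewer than $n$ merges.
\end{proof}

\section{Formal Performance Analysis}\label{sec:lower}

We now compare the blocks of a network with the groups of a program. The network sees one true atom per block, whereas the program demands one per group. This is contradictory when there are more groups than blocks, but the contradiction is hard to locate.

\subsection{The Graph of Blocks and Groups}\label{sec:graph}

Fix a set $Z$ and two partitions of the other $\nu$ inputs, into \emph{blocks} and into \emph{groups}, with the following properties.
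\begin{itemize}
\item The blocks split $N$ relative to $Z$, and their number is at most $\beta-|Z|$.
\item For a partition program, $Z$ is empty and the groups are those of the program.
\item For a binomial program, the groups split $N'$ relative to $Z$, and their number is at least $\lfloor n/2\rfloor-|Z|$.
\end{itemize}
Let $G$ be the bipartite multigraph in which each of the $\nu$ atoms is an edge between its block and its group. Call $G$ \emph{$r$-sparse} if every set of $s\le r$ vertices spans at most $5s/4$ edges. For $r\ge2$, this limits edge multiplicities to two.

\begin{lemma}\label{lem:sparse}
Suppose that all parts have sizes in $[2,\Delta]$ and that the groups are the image of a fixed partition under a uniformly random permutation. Let $r=\nu/(4\Delta)^{10}$. Then $G$ is $r$-sparse with probability at least $1-2r^{-1/4}$.
\end{lemma}

\begin{proof}
There are at most $\nu$ vertices. For $1\le s\le r$ and $j=\lceil5s/4\rceil$, the probability that some $s$ vertices span at least $j$ edges is at most
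\[
\binom{\nu}{s}\binom{\Delta s}{j}\Bigl(\frac{\Delta s}{\nu}\Bigr)^j
\le\Bigl(\frac{e\nu}{s}\Bigr)^s\Bigl(\frac{e\Delta^2s}{\nu}\Bigr)^{5s/4}
\le 2^{-s}\Bigl(\frac sr\Bigr)^{s/4}.
\]
The sum over $s$ is at most $r^{-1/4}\sum_s s2^{-s}=2r^{-1/4}$.
\end{proof}

A \emph{selection} on a vertex set $I$ assigns an incident edge to each vertex of $I$. The following lemma uses the closure technique familiar from resolution lower bounds on expanders.

\begin{lemma}\label{lem:good}
Let an $r$-sparse loopless multigraph have degrees in $[20,\Delta]$, and put $h=\lfloor r/(6\Delta)\rfloor$. There is a family of \emph{good} selections such that
\begin{enumerate}
\item the empty selection and all restrictions of good selections are good,
\item the edges of a good selection form a matching, and
\item a good selection on $I$ extends to a good selection on any $J\supseteq I$ with $|J|\le h$.
\end{enumerate}
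\end{lemma}

\begin{proof}
Write $I^+$ for $I$ together with its neighbors. Call $I$ \emph{closed} if every vertex outside $I$ has at most half of its edges ending in $I^+$. Adding offending vertices one at a time produces the least closed superset $\cl(I)$.

We first show that $|\cl(I)^+|\le5\Delta|I|$ when $|I|\le h$. Suppose that $j$ vertices of total degree $D\ge20j$ have been added, giving $I_j$. Then $|I_j^+|\le|I^+|+j+D/2$. As long as $|I_j^+|\le r$, the added vertices touch at least $D-5j/4$ edges, all inside $I_j^+$. Hence
\[
D-\tfrac54j\le\tfrac54\bigl(|I^+|+j+D/2\bigr).
\]
This gives $D\le5|I^+|$ and $|I_j^+|\le\frac{15}4|I^+|\le5\Delta|I|$. One more step adds at most $\Delta$ vertices to $I_j^+$, so the bound $r$ is never exceeded.

An \emph{$I$-matching} is a matching that covers $I$ and whose edges all touch $I$. We claim that if $I$ is closed, $I\subseteq J$, and $|J^+|\le r$, then every $I$-matching $\mu$ extends to a $J$-matching.

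Let $Q\subseteq J$ be a nonempty set of vertices not covered by $\mu$. Each has at least ten edges ending outside $I^+$, and $Q$ spans at most $5|Q|/4$ edges. Thus $a\ge15|Q|/2$ edges lead from $Q$ to vertices outside $I^+\cup Q$. If each of their endpoints received two or more of them, sparsity would give $a\le\frac54(|Q|+a/2)$, that is, $a\le10|Q|/3$. So some $u\notin I^+\cup Q$ has exactly one neighbor $v$ in $Q$. By induction, extend $\mu$ to cover $Q\setminus\{v\}$ with edges touching that set. Then $u$ is uncovered, and we add $uv$ if $v$ is uncovered too. This proves the claim.

Call a selection on $I$ good if $|I|\le h$ and its edges belong to a $\cl(I)$-matching. The three properties follow from the claim and the monotonicity of $\cl$.
\end{proof}

We interpret atoms as functions of an arbitrary selection on all vertices of $G$. The edges selected by blocks, together with $Z$, form one input vector. It determines the atoms $x_i$, the wires of $N$, and their conjunctions. The edges selected by groups, together with $Z$, form a second vector, which determines the non-input wires of $N'$. By splitting, every atom depends on at most $t$ vertices. The clauses in items 2 and 3 of Definition~\ref{def:size} are identically true.

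A \emph{restriction} $\rho$ is a set of edges with at most one at each block. For binomial programs, we require it to be a matching. Let $G_\rho$ be obtained by deleting the endpoints of these edges. Under $\rho$, each deleted vertex selects a fixed incident edge of $\rho$, and the other vertices select edges of $G_\rho$. The \emph{depth} of a clause under $\rho$ is the least depth of a decision tree that evaluates it by querying the selections of vertices.

\begin{lemma}\label{lem:walk}
Let $G$ be $r$-sparse with degrees at most $\Delta$, and let $h=\lfloor r/(6\Delta)\rfloor\ge2\Delta$. If all degrees in $G_\rho$ are at least $20$, then every refutation as in Definition~\ref{def:size} has a clause of depth greater than $h/3$ under $\rho$.
\end{lemma}

\begin{proof}
Suppose not, and apply Lemma~\ref{lem:good} to $G_\rho$. We walk backward from the empty clause, keeping a good selection on at most $h/3$ vertices that forces the current clause to be false. At an inference, extend the selection along the decision trees of the premises. This uses at most $h$ vertices. By soundness, one premise evaluates to false. Move to it, and retain only the vertices queried by its tree.

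The walk ends at an initial clause, which must come from item 1. This clause holds on every vector with $Z$ true and one true atom per group. Since these choices are independent, either it has a constantly true literal, which is impossible, or its literals belonging to one group $C$ hold for every choice in $C$.

If $C$ belongs to $G_\rho$, extend the selection to $C$ and its neighbors. There is room, as $h/3+\Delta+1\le h$. The selected edges form a matching, so the two input vectors agree on $C$, and the clause is true. If $C$ was deleted and $\rho$ is a matching, the vectors already agree on $C$.

It remains to treat a deleted group of a partition program. A valid clause of that program is a tautology or contains a whole group positively, and we take that group as $C$. If it was deleted, $\rho$ satisfies the clause. Every case is contradictory.
\end{proof}

\subsection{Plain Comparator Networks}

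\begin{lemma}\label{lem:plain}
Let $G$ be $r$-sparse with degrees in $[24,\Delta]$, and let $h=\lfloor r/(6\Delta)\rfloor\ge2\Delta$. With $q=3\Delta^3$, we have $S_1(P,N,\beta)\ge\exp(h/(18q^3))$.
\end{lemma}

\begin{proof}
Call two edges \emph{near} if they have endpoints at distance at most two. An edge is near at most $q$ edges, including itself. Mark edges independently with probability $1/q$, and let $\rho$ consist of the marked edges that are near no other marked edge. This is a matching. Each surviving vertex has at most one deleted neighbor and so loses at most two edges.

An edge belongs to $\rho$ with probability at least $1/(3q)$. Among any $s$ edges, we can choose at least $s/q^2$ for which these events depend on disjoint sets of marks.

Consider a clause with nonconstant literals at more than $h/3$ vertices. At least $h/6$ edges would each make it identically true by belonging to $\rho$. The probability that none belongs to $\rho$ is at most $\exp(-h/(18q^3))$. Every other clause has depth at most $h/3$. For a smaller refutation, a union bound would give a restriction contradicting Lemma~\ref{lem:walk}.
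\end{proof}

\begin{theorem}\label{thm:plain}
There is a constant $c$ with the following property. Let $b\ge24$ and $R\ge2$ be integers, $n=Kb$, and $(Rb)^c\le\sqrt n$. For every comparator network $N$ on $n$ inputs, with probability at least $1-2n^{-1/8}$, the random partition program $P$ satisfies
\[
S_1(P,N,K/R)\ge\exp\bigl(n/(Rb)^c\bigr).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:split} with $B=Rb$. It gives at most $K/R$ blocks, which do not depend on $P$. Apply Lemmas~\ref{lem:sparse} and~\ref{lem:plain} with $\Delta=3Rb$. For large enough $c$, the hypothesis ensures $r\ge\sqrt n$, $h\ge2\Delta$, and $h/(18q^3)\ge n/(Rb)^c$.
\end{proof}

For fixed $b$ and $R$, this matches exhaustive search up to a constant factor in the exponent.

\begin{theorem}\label{thm:binomial}
For every comparator network $N$ and sorting network $N'$ on $n$ inputs, with probability $1-O(n^{-1/4})$, the shuffled binomial program $P$ satisfies
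\[
S_1\bigl(P,N,\lfloor n/2\rfloor-n/300\bigr)\ge2^{\Omega(n)}.
\]
The implied constants are absolute.
\end{theorem}

\begin{proof}
Let $Z$ consist of the first $\lfloor n/2\rfloor-\lfloor n/144\rfloor$ atoms, so that $\nu\ge n/2$. Split $N$ with $B=300$. For large $n$, the number of blocks plus $|Z|$ is at most $\lfloor n/2\rfloor-n/300$.

Condition on the wires of $N'$ that receive $Z$, and split $N'$ with $B=24$. This gives more than $\nu/72\ge n/144$ groups. They are determined as sets of wires, and the other atoms are assigned to those wires uniformly at random. Lemmas~\ref{lem:sparse} and~\ref{lem:plain} apply with $\Delta=900$.
\end{proof}

Thus a linear number of optimization nogoods, as in the analysis of Bomanson and Janhunen, is compatible with exponential total work.

\subsection{Networks with Short Conjunctions}

For higher degrees, we need the small restriction switching lemma of Segerlind et al.\ (2004), in the stronger form due to Razborov (2015). We include a proof for variables with several values.

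\begin{lemma}\label{lem:switch}
Consider variables with domains of size at most $\Delta$, where $\Delta\ge2$. Let $\rho$ fix or leave free each variable independently, taking each value with probability at least $1/(4\Delta)$. Let $F$ be a disjunction of terms, each prescribing the values of at most $t$ variables. For $A=432\Delta^3$ and every integer $D\ge1$,
\[
\Pr\bigl[\text{$F$ has depth greater than $A^tD$ under $\rho$}\bigr]\le e^{-D}.
\]
\end{lemma}

\begin{proof}
We use induction on $t$, the case $t=0$ being trivial. Put $a=8\Delta^2$, $M=8Da^t$, $d_\ell=a^{t-\ell}$ for $1\le\ell\le t$, and $d_{t+1}=0$.

Build a list of terms of $F$, allowing repetitions. Let $V_\ell$ be the set of variables occurring in at least $d_\ell$ entries so far. Append any term that has fewer than $\ell$ variables in $V_\ell$ for every $\ell\le t$. Stop when there is no such term or the list has $M$ entries.

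To enter $V_\ell$, a variable must occur $d_\ell-d_{\ell+1}\ge d_\ell/2$ times while in $V_{\ell+1}$. Each entry supplies at most $\ell$ such occurrences. Therefore $|V_\ell|\le16\ell Da^\ell$.

\emph{Case 1: the list has $M$ entries.} When an entry is appended, its $j$-th most frequent variable has occurred fewer than $d_j$ times. So at most $\sum_{j\ge\ell}d_j\le2d_\ell$ earlier entries share $\ell$ or more variables with it. Pad every entry to length $t$ with fresh variables, restricted independently in the same way.

Enlarge each domain to $\Delta$ symbols and choose a uniformly random assignment $\alpha$. Retain each entry consistent with $\alpha$ independently with probability $\lambda=2^{-t-2}$. For a fixed retained family, each of its variables receives its $\alpha$-value from $\rho$ with probability at least $\gamma=1/(4\Delta)$. By Janson's inequality (Alon and Spencer 2016, Theorem 8.1.1), $\rho$ satisfies no retained term with probability at most $e^{-E}$, where
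\[
E=\sum_{\tau}\gamma^t-\sum_{\{\tau,\tau'\}}\gamma^{|\tau\cup\tau'|}.
\]
The sums range over the retained entries and their overlapping pairs. With $g=\gamma/\Delta=2/a$, the expectation of $E$ is at least
\[
\lambda Mg^t-\lambda^2M\sum_{\ell=1}^t2d_\ell\,g^{2t-\ell}
\ \ge\ \lambda Mg^t\bigl(1-\lambda2^{t+1}\bigr)=D.
\]
Fix a family with $E\ge D$. It shows that $F$ becomes identically true except with probability $e^{-D}$.

\emph{Case 2: no term can be appended.} Write $F=\bigvee_\ell F_\ell$, where each term of $F_\ell$ has at least $\ell$ variables in $V_\ell$. For every assignment to $V_\ell$, apply the induction hypothesis to what remains of $F_\ell$, with parameter
\[
D_\ell=D(18\Delta a)^\ell\ge D+\ell+|V_\ell|\ln\Delta .
\]
The total failure probability is at most $\sum_\ell e^{-D-\ell}\le e^{-D}$. If no application fails, evaluate each $F_\ell$ by querying the free variables of $V_\ell$ and then following the appropriate tree. Since $A=54\Delta a$, the total depth is at most
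\[
\sum_\ell\bigl(|V_\ell|+A^{t-\ell}D_\ell\bigr)\le2A^tD\sum_\ell3^{-\ell}\le A^tD.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:short}
There is a constant $c$ with the following property. Let $t\ge1$, $R\ge2$, and $b\ge c\log n$ be integers, with $n=Kb$ and $(Rb)^{ct}\le\sqrt n$. For every comparator network $N$ on $n$ inputs, with probability at least $1-2n^{-1/8}$, the random partition program $P$ satisfies
\[
S_t(P,N,K/R)\ge\exp\bigl(n/(Rb)^{ct}\bigr).
\]
\end{theorem}

\begin{proof}
Choose the blocks and $B,\Delta,r,h$ as in Theorem~\ref{thm:plain}, and assume that $G$ is $r$-sparse. Independently for each block, with probability $1/4$, put a uniformly random incident edge into $\rho$.

A group has at least $b/2$ neighboring blocks. By the Chernoff bound, at least $b/4$ survive, except with probability $e^{-\Omega(b)}$. A block has $g\ge B/2\ge b$ neighboring groups. The number of edges of $\rho$ at these groups is a sum of independent indicators, one per block, with mean at most $gb/(4B)\le g/8$. So at least $g/2$ of the groups survive, again except with probability $e^{-\Omega(b)}$. For large $c$, all degrees in $G_\rho$ are at least $20$ with probability above $1/2$.

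Every clause is a disjunction of functions of at most $t$ blocks. Apply Lemma~\ref{lem:switch} with $D=\lfloor h/(3A^t)\rfloor$. If the refutation had fewer than $e^D/2$ clauses, some $\rho$ would contradict Lemma~\ref{lem:walk}. Since $h/A^t\ge n/(Rb)^{O(t)}$, the result follows for large enough $c$.
\end{proof}

For fixed $R$ and $b=\lceil c\log n\rceil$, the bound is at least $e^{\sqrt n}$ for all $t$ up to a constant multiple of $\log n/\log\log n$. These rewritings already have superpolynomially many atoms.

\subsection{Exact Bounds}

We extend Definition~\ref{def:size} to several networks on the same inputs by pooling their wire atoms, and write $t=\infty$ for unrestricted conjunctions. We use the following theorem of Pitassi et al.\ (1993) and Kraj\'{\i}\v{c}ek et al.\ (1995). For every $d$ there is $\eta>0$ such that, for large $K$, depth-$d$ Frege refutations of the clauses asserting a bijection between $K$ pigeons and $K-1$ holes have size at least $2^{K^\eta}$.

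\begin{theorem}\label{thm:exact}
There is a constant $\gamma>0$ with the following property. Fix $s$, let $K$ be sufficiently large, and let $n=(2K)^{s+3}$. For any comparator networks $N_1,\dots,N_s$, with probability at least $1-K^2e^{-4K}$, the random partition program $P$ with $K$ groups satisfies
\[
S_\infty\bigl(P,(N_1,\dots,N_s),K-1\bigr)\ge2^{K^\gamma}.
\]
\end{theorem}

\begin{proof}
Start with $K-1$ disjoint sets of size $(2K)^{s+2}$. Apply Lemma~\ref{lem:refine} to each network in turn, dividing their size by $2K$ each time. The resulting blocks have size $4K^2$ and split all the networks.

A given block misses a given group with probability at most $(1-1/K)^{4K^2}\le e^{-4K}$. Suppose that none does. Keep one atom from each intersection and set all other inputs to false. The kept atoms are the variables of the bijection formula, with groups as pigeons and blocks as holes.

Take a refutation of size $S$ without weakening or unused clauses. Each clause has at most $S$ literals. Substitute for each wire its constant or disjunction, and for each $p_\tau$ the corresponding conjunction without repetitions. Every clause becomes a formula of constant depth and size polynomial in $S$ and $n$.

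Program clauses follow from the pigeon axioms, and defining clauses become simple tautologies. A clause from item 2 has a true constant or a subclause at one block that holds for every choice in that block. It follows from the axioms for that hole by distinguishing $K$ cases. Resolution steps become cuts.

We obtain a Frege refutation of size polynomial in $S$ and $n$, whose depth is an absolute constant. As $n$ is polynomial in $K$, the cited theorem gives the result.
\end{proof}

\section{A Universal Rewriting}\label{sec:upper}

We turn to arbitrary weights, of total $W\ge2$. For a family $\mathcal C$ of cores, let
\[
\LP(\mathcal C)=\min\Bigl\{\sum_iw_iz_i\ \Bigm|\ z\ge0,\ \sum_{x_i\in C}z_i\ge1\text{ for all }C\in\mathcal C\Bigr\}.
\]
This is the relaxation of the problem that implicit hitting set solvers pass to an external optimizer (Saikko et al.\ 2018). For the groups of a partition program, it equals the optimum.

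\subsection{Propagating Weights over a Rounded Counter}

Fix $0<\varepsilon<1$, and let $k$ be the least power of two with $k\ge6n/\varepsilon$. Let $\Gamma$ consist of the integers $a2^j\le2W$ with $0\le a<2k$ and $j\ge0$. It has $O(k\log W)$ elements. Write $u^-$ and $u^+$ for the neighbors of $u$ in $\Gamma$, and $\rd z$ for its largest element not exceeding $z$. For integers $0\le z\le2W$,
\begin{equation}\label{eq:round}
z-\rd z\le\rd z/k .
\end{equation}
The counter has the following rules, for $1\le i\le n$ and $u\in\Gamma$ wherever they are defined:
\[
c_{0,0}.\qquad
c_{i,u}\leftarrow c_{i-1,u}.\qquad
c_{i,\rd{u+w_i}}\leftarrow c_{i-1,u},x_i.\qquad
c_{i,u}\leftarrow c_{i,u^+}.
\]

\begin{definition}
The program $Q_t$ consists of the counter and the rules $p_\tau\leftarrow\tau$ for all terms of at most $t$ literals over the atoms $x_i$ and $c_{i,u}$, where $t\ge3$. With $\tau(i,u)=\{x_i,\ c_{i-1,u},\ \neg c_{i-1,u^+}\}$, the rewritten objective is
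\[
e'=\sum_{u\in\Gamma,\,u>0}(u-u^-)\,c_{n,u}
+\sum_{i=1}^n\ \sum_{u\in\Gamma,\,u\le W}\bigl(u+w_i-\rd{u+w_i}\bigr)\,p_{\tau(i,u)} .
\]
\end{definition}

As in weight propagation, the bulk of the weight moves to the outputs and the remainder stays inside. For unit weights, no rounding occurs and the second sum vanishes. The counter atoms are then constants or wires of an insertion sort network, so this rewriting belongs to the class studied in Section~\ref{sec:lower}.

\begin{lemma}\label{lem:correct}
If the new atoms do not occur in $P$, then the answer sets of $P$ and $P\cup Q_t$ are in bijection, and $e=e'$ on corresponding answer sets.
\end{lemma}

\begin{proof}
The new rules define fresh atoms acyclically, so each answer set has a unique extension. Put $v_0=0$ and $v_i=\rd{v_{i-1}+w_ix_i}$. By induction, $c_{i,u}$ holds exactly when $u\le v_i$. The first sum in $e'$ is therefore $v_n$, and the second is $\sum_i(v_{i-1}+w_ix_i-v_i)=e-v_n$.
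\end{proof}

\begin{theorem}\label{thm:universal}
There are $t=O(\varepsilon^{-1}\log^2k)$ and $\Lambda=(k\log W)^{O(t)}$ such that $Q_t$ has size at most $\Lambda$ and the following holds. For every program, every family $\mathcal C$ of its cores, and every $0<L\le\LP(\mathcal C)$, there is a refutation of size at most $\Lambda$ from
\begin{itemize}
\item at most $n$ cores of $\mathcal C$,
\item the completion of $Q_t$, and
\item one propagator clause for the bound $e'\le(1-\varepsilon)L$.
\end{itemize}
The rewriting depends only on $e$ and $\varepsilon$.
\end{theorem}

The proof occupies the next two subsections. Put $\beta=(1-\varepsilon)L<W$, and let $u^*$ be the least element of $\Gamma$ above $\beta$. The propagator clause is $\bigvee_{0<u\le u^*}\neg c_{n,u}$, whose atoms have total weight $u^*$. It yields $\neg c_{n,u^*}$, and hence $\neg c_{i,u}$ for all $i\ge1$ and $u>\beta$. We treat these units as available from now on, and write $m$ for the number of atoms of $Q_t$.

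\subsection{From Cores to Pigeons}

Two terms \emph{clash} if unit propagation from their union gives a conflict. Enlarging the terms preserves a clash. Unit propagation provides derivations of size $O(m)$ for
\begin{equation}\label{eq:basic}
\neg p_\tau\vee\neg p_{\tau'}\vee p_{\tau\cup\tau'}\quad\text{if }|\tau\cup\tau'|\le t,
\qquad\quad
\neg p_\tau\vee\neg p_{\tau'}\quad\text{if they clash.}
\end{equation}

\begin{definition}
A \emph{system} $T$ from a set of pigeons to a set of holes assigns a set $T(a,y)$ of terms to each pigeon $a$ and hole $y$. For $a\ne a'$, every term in $T(a,y)$ must clash with every term in $T(a',y)$. Its \emph{width} is the greatest size of its terms. Its \emph{totality clauses} are
\[
\Tot_T(a)=\bigvee_y\ \bigvee_{\tau\in T(a,y)}p_\tau .
\]
\end{definition}

\begin{lemma}\label{lem:pigeons}
There is a system of width at most three from $\lceil(1+\varepsilon/2)k\rceil$ pigeons to $k$ holes whose totality clauses are derivable in $(km)^{O(1)}$ steps, using at most $n$ cores.
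\end{lemma}

\begin{proof}
Let $\delta=\beta/k$, and take the points $\delta,2\delta,\dots,k\delta$ as holes. Call $(i,u)$ \emph{admissible} if $\rd{u+w_i}\le\beta$. Its \emph{interval} is $(u,\rd{u+w_i}]$. By \eqref{eq:round}, this interval has length at least $w_i-\delta$. It thus contains at least $\kappa_i=\max\{0,\lfloor w_i/\delta\rfloor-1\}$ holes.

Replace each $w_i$ by $\kappa_i$ in the LP. An optimal solution can be taken in $[0,1]^n$, so the new value is at least $L/\delta-2n$. The dual has an optimal solution with at most $n$ nonzero entries. Rounding it down gives a multiset of cores in which each $x_i$ occurs at most $\kappa_i$ times. Its cardinality is at least
\[
L/\delta-3n=\frac{k}{1-\varepsilon}-3n\ge(1+\varepsilon/2)k .
\]
These cores are the pigeons, after discarding any surplus. For each $i$, give the pigeons containing $x_i$ distinct numbers in $\{1,\dots,\kappa_i\}$. If pigeon $a$ has number $j$ at $x_i$ and $(i,u)$ is admissible, put $\tau(i,u)$ into $T(a,y)$ for the $j$-th hole $y$ of its interval.

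Suppose that two different pigeons reach the same hole through $(i,u)$ and $(i',u')$. These pairs differ by the choice of numbers, and their intervals intersect. If $i=i'$ and $u<u'$, then $c_{i-1,u'}$ propagates $c_{i-1,u^+}$, which is a conflict. If $i<i'$, then $u'<\rd{u+w_i}$. So $\tau(i,u)$ propagates $c_{i'-1,(u')^+}$, again a conflict. Hence $T$ is a system.

For totality, assume $x_i$ and $\neg p_{\tau(i,u)}$ for all admissible $(i,u)$. Starting from $c_{i-1,0}$, the defining clauses propagate $c_{i-1,u}$ for successive $u$, up to the first inadmissible one. A counter rule then gives $c_{i,u'}$ with $u'>\beta$, a conflict. We have thus derived
\[
\neg x_i\vee\bigvee_{u:\ (i,u)\text{ admissible}}p_{\tau(i,u)} .
\]
Resolving these clauses with the core of $a$ gives $\Tot_T(a)$.
\end{proof}

\subsection{Refuting the Pigeon System}

We now use the amplification of Paris et al.\ (1988) and the halving argument of Maciel et al.\ (2002). The cores determine which terms are used and how they are collected into clauses. The terms themselves are all present in $Q_t$ already.

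Suppose that the holes of $T$ are the pigeons of $T'$. Their \emph{composition} assigns to $(a,z)$ all unions $\tau\cup\tau'$ with $\tau\in T(a,y)$ and $\tau'\in T'(y,z)$ for some $y$. This is a system. If two different pigeons pass through the same $y$, their first terms clash, and otherwise their second terms do. Its width is at most the sum of the two widths.

If that sum is at most $t$, totality is inherited. For each $\tau\in T(a,y)$, the clause $\Tot_{T'}(y)$ and \eqref{eq:basic} give $\neg p_\tau\vee\bigvee_{\tau'}p_{\tau\cup\tau'}$. Resolving these with $\Tot_T(a)$ takes $m^{O(1)}$ steps per pigeon. A fixed side clause can be carried through the derivation.

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
The identity map is a system of width zero, using the empty term and the fact $p_\emptyset$. For $\ell\ge k$, take $\lfloor\ell/k\rfloor$ copies of the system in Lemma~\ref{lem:pigeons} on disjoint pigeons and holes, and pad them with an identity map. This gives a system from at least $(1+\varepsilon/4)\ell$ pigeons to $\ell$ holes. Composing $O(\varepsilon^{-1}\log k)$ such systems and discarding surplus pigeons gives a system $T_0$ from $[k]\times[k]$ to $[k]$. Its width is at most some $\omega=O(\varepsilon^{-1}\log k)$ with $\omega\ge3$, and its totality clauses are derived in $(km)^{O(1)}$ steps. Set $t=\omega\log_2k$.

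We prove the following claim by induction on $j\le\log_2k$. Let $T$ be a system from $[k]$ to $2^j$ holes, of width at most $t-j\omega$, and let $X$ be any clause. Then $X$ is derivable from the clauses $X\vee\Tot_T(a)$ in $s_j$ steps, where
\[
s_0=m^{O(1)},\qquad s_j=(k+1)s_{j-1}+(km)^{O(1)}.
\]

For $j=0$, all terms of the first pigeon clash with all terms of the second. Resolving their totality clauses with \eqref{eq:basic} gives $X$.

For $j>0$, compose $T_0$ with $T$ to obtain $T^*$, and derive $X\vee\Tot_{T^*}(i,a)$ for all $(i,a)\in[k]\times[k]$. Divide the holes into halves $Y_1$ and $Y_2$. For each row $i$, put
\[
E_i=\bigvee_{a\in[k]}\ \bigvee_{y\in Y_2}\ \bigvee_{\tau\in T^*((i,a),y)}p_\tau .
\]
Row $i$, restricted to $Y_1$, is a system with $k$ pigeons and width at most $t-(j-1)\omega$. Its totality clauses are available with side clause $X\vee E_i$. The induction hypothesis therefore gives $X\vee E_i$.

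Now regard each row as one pigeon, assigning to $(i,y)$ the terms $\bigcup_aT^*((i,a),y)$ for $y\in Y_2$. This is again a system, and its totality clauses are the $E_i$. One more use of the induction hypothesis gives $X$, which proves the claim.

Apply the claim to the identity system on $[k]$, with $j=\log_2k$ and $X$ empty. The refutation has size $k^{O(\log k)}m^{O(1)}$. Finally, the counter has $O(nk\log W)$ atoms, so $m=(k\log W)^{O(t)}$.
\end{proof}

The theorem also applies under assumptions, and hence to whole search trees.

\begin{corollary}\label{cor:tree}
Let $\Phi$ be a set of clauses of a program, and consider a decision tree over its atoms with $\ell$ leaves. At each leaf, add the decisions to $\Phi$ as unit clauses and delete false literals. Suppose that this always produces the empty clause or a family of positive clauses over objective atoms with LP value at least $L>0$. Then $\Phi$, the completion of $Q_t$, and one propagator clause for $e'\le(1-\varepsilon)L$ have a refutation of size $O(\ell\Lambda)$.
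\end{corollary}

\begin{proof}
At a leaf, carry the negated decisions as a side clause through the refutation of Theorem~\ref{thm:universal}. This derives the clause excluding the leaf. Resolve these clauses along the tree.
\end{proof}

For weighted vertex cover and set cover, these trees are the usual LP-based branch-and-bound trees with branching on variables and without cuts. After one fixed rewriting, resolution therefore reproduces their bounds within a factor $1-\varepsilon$, at quasi-polynomial overhead for fixed $\varepsilon$.

\section{Related Work}\label{sec:related}

Sorting network encodings became standard in satisfiability through the work of E\'en and S\"orensson (2006). Ab\'{\i}o et al.\ (2013) showed how encodings can save exponentially many explanations, and Bomanson and Janhunen (2020) developed that argument for optimization. Theoretical comparisons of encodings mostly concern size and propagation strength, as in the recent work of Krapivin et al.\ (2026). Reeves et al.\ (2025) found experimentally that input order strongly affects solving time. Theorem~\ref{thm:plain} shows that no comparator network can remove the dependence on order.

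The closest lower bound is that of Chew et al.\ (2024). They prove exponential hardness for two chain encodings of parity in random relative order, by analyzing the treewidth of a Tseitin formula. Theorem~\ref{thm:binomial} is a counterpart for counting that holds for all pairs of networks. G\'al and Robere (2020) also exploit the simplification of comparator circuits under restrictions, in order to bound circuit size. Lemmas~\ref{lem:split} and~\ref{lem:refine} use correlated restrictions instead, under which every wire depends on a single block.

Once a network is split, our analysis uses established methods. These are the expansion arguments of Ben-Sasson and Wigderson (2001), applied to perfect matchings by Itsykson et al.\ (2016), and the switching lemmas of Segerlind et al.\ (2004) and Razborov (2015). The range $\log n/\log\log n$ is the one that Razborov obtains for the weak pigeonhole principle. Pang (2026) gives an algebraic route to lower bounds for resolution with conjunctions.

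The halving argument in Section~\ref{sec:upper} is due to Maciel et al.\ (2002). Its connection with approximate counting is well known in bounded arithmetic (Je\v{r}\'abek 2009), and rounding partial sums is a classical device in knapsack approximation. In ordinary simulations of such proofs, extension atoms are chosen for the formula at hand. Theorem~\ref{thm:universal} shows that one set of atoms and one exact reformulation of the objective suffice for all programs, bounds, and dual solutions. Core-guided optimization (Andres et al.\ 2012), by contrast, builds its counters after the cores have been found.

\section{Conclusion}\label{sec:conclusion}

A comparator network chosen without regard to the program cannot give a general guarantee, even for approximate bounds on disjoint covering constraints. Conjunctions of wires supply such a guarantee for LP bounds. For a fixed approximation factor, the length needed for quasi-polynomial proofs lies between $\Omega(\log n/\log\log n)$ and $O(\log^2n)$. No length suffices for exact bounds.

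The universal rewriting is too large to be used as it stands. Our lower bounds do not exclude a polynomial-size replacement of a different design, since they rely on each atom entering a network only once. Deciding whether such a replacement exists is the main remaining question.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ab\'{\i}o, I., Nieuwenhuis, R., Oliveras, A., Rodr\'{\i}guez-Carbonell, E., and Stuckey, P.~J. 2013. To encode or to propagate? The best choice for each constraint in SAT. In \emph{Proceedings of CP 2013}, 97--106.

Alon, N. and Spencer, J.~H. 2016. \emph{The Probabilistic Method}, 4th ed. Wiley.

Andres, B., Kaufmann, B., Matheis, O., and Schaub, T. 2012. Unsatisfiability-based optimization in clasp. In \emph{Technical Communications of ICLP 2012}, 212--221.

Bailleux, O. and Boufkhad, Y. 2003. Efficient CNF encoding of Boolean cardinality constraints. In \emph{Proceedings of CP 2003}, 108--122.

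Beame, P., Kautz, H., and Sabharwal, A. 2004. Towards understanding and harnessing the potential of clause learning. \emph{Journal of Artificial Intelligence Research 22}, 319--351.

Ben-Sasson, E. and Wigderson, A. 2001. Short proofs are narrow---resolution made simple. \emph{Journal of the ACM 48}, 2, 149--169.

Bomanson, J., Gebser, M., and Janhunen, T. 2016. Rewriting optimization statements in answer-set programs. In \emph{Technical Communications of ICLP 2016}, 5:1--5:15.

Bomanson, J. and Janhunen, T. 2020. Boosting answer set optimization with weighted comparator networks. \emph{Theory and Practice of Logic Programming 20}, 4, 512--551.

Chew, L., de Colnet, A., Slivovsky, F., and Szeider, S. 2024. Hardness of random reordered encodings of parity for resolution and CDCL. In \emph{Proceedings of AAAI 2024}. arXiv:2402.00542.

E\'en, N. and S\"orensson, N. 2006. Translating pseudo-Boolean constraints into SAT. \emph{Journal on Satisfiability, Boolean Modeling and Computation 2}, 1--26.

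G\'al, A. and Robere, R. 2020. Lower bounds for (non-monotone) comparator circuits. In \emph{Proceedings of ITCS 2020}.

Gebser, M., Kaufmann, B., and Schaub, T. 2012. Conflict-driven answer set solving: From theory to practice. \emph{Artificial Intelligence 187}, 52--89.

Itsykson, D., Oparin, V., Slabodkin, M., and Sokolov, D. 2016. Tight lower bounds on the resolution complexity of perfect matching principles. \emph{Fundamenta Informaticae 145}, 3, 229--242.

Je\v{r}\'abek, E. 2009. Approximate counting by hashing in bounded arithmetic. \emph{Journal of Symbolic Logic 74}, 3, 829--860.

Kraj\'{\i}\v{c}ek, J., Pudl\'ak, P., and Woods, A. 1995. An exponential lower bound to the size of bounded depth Frege proofs of the pigeonhole principle. \emph{Random Structures and Algorithms 7}, 1, 15--39.

Krapivin, A., Przybocki, B., and Subercaseaux, B. 2026. Near-optimal encodings of cardinality constraints. arXiv:2603.28954.

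Maciel, A., Pitassi, T., and Woods, A.~R. 2002. A new proof of the weak pigeonhole principle. \emph{Journal of Computer and System Sciences 64}, 4, 843--872.

Pang, S. 2026. A degree--size relation for resolution over polynomials. arXiv:2610.00837.

Paris, J.~B., Wilkie, A.~J., and Woods, A.~R. 1988. Provability of the pigeonhole principle and the existence of infinitely many primes. \emph{Journal of Symbolic Logic 53}, 4, 1235--1244.

Pipatsrisawat, K. and Darwiche, A. 2011. On the power of clause-learning SAT solvers as resolution engines. \emph{Artificial Intelligence 175}, 2, 512--525.

Pitassi, T., Beame, P., and Impagliazzo, R. 1993. Exponential lower bounds for the pigeonhole principle. \emph{Computational Complexity 3}, 97--140.

Razborov, A.~A. 2015. Pseudorandom generators hard for $k$-DNF resolution and polynomial calculus resolution. \emph{Annals of Mathematics 181}, 2, 415--472.

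Reeves, J.~E., Filipe, J., Hsu, M.-C., Martins, R., and Heule, M.~J.~H. 2025. The impact of literal sorting on cardinality constraint encodings. In \emph{Proceedings of AAAI 2025}.

Saikko, P., Dodaro, C., Alviano, M., and J\"arvisalo, M. 2018. A hybrid approach to optimization in answer set programming. In \emph{Proceedings of KR 2018}, 32--41.

Segerlind, N., Buss, S., and Impagliazzo, R. 2004. A switching lemma for small restrictions and lower bounds for $k$-DNF resolution. \emph{SIAM Journal on Computing 33}, 5, 1171--1200.

Sinz, C. 2005. Towards an optimal CNF encoding of Boolean cardinality constraints. In \emph{Proceedings of CP 2005}, 827--831.

\endgroup
\end{document}
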